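# Optimal nonadaptive heuristics for maximizing submodular set functions over independence systems

Claude

*Autonomous unpublished manuscript*

Suppose that a nondecreasing submodular function $z$ with $z(\emptyset)=0$ is to be maximized over an arbitrary independence system on $n$ elements. The system is known, and only evaluations of $z$ are counted as work. A heuristic is nonadaptive if it chooses all its evaluations in advance.

We determine, up to logarithmic factors, the best worst case approximation factor of a randomized nonadaptive heuristic that makes polynomially many evaluations. It is $n^{2/5}$ when only feasible sets may be evaluated. When unions of $\ell$ feasible sets may be evaluated, it is
$$\max\{n^{1/3},\ \min\{n^{2/5},\sqrt{n/\ell}\}\}.$$
These factors are attained with $O(n\log n)$ evaluations, and the lower bounds hold for matroid rank functions. Adaptivity does not improve the exponent when $\ell\ge n^{1/3}$. With feasible sets alone it does, since $O(\log\log n)$ rounds suffice for the exponent $1/3$.

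*Key words:* Heuristics, Independence Systems, Submodular Set Functions, Adaptivity, Oracle Complexity, Matroids

## 1. Introduction

Let $(N,\mathcal F)$ be an independence system with $|N|=n\ge2$. We call the members of $\mathcal F$ feasible and assume that every singleton is feasible. Our subject is the problem
$$Z=\max\{z(S):S\in\mathcal F\},\qquad z\text{ submodular and nondecreasing},\quad z(\emptyset)=0, \tag{1.1}$$
where we assume $Z>0$.

Fisher, Nemhauser and Wolsey [9] showed that the greedy heuristic attains $Z/(P+1)$ when $\mathcal F$ is an intersection of $P$ matroids. Every independence system is such an intersection. But their tight example has only $P+2$ elements, so on a general system greedy can lose a factor $n-1$. They end by asking which heuristic has the best guarantee for a given amount of computation. Nemhauser and Wolsey [14] took up this question for a cardinality constraint, measuring computation by the number of evaluations of $z$.

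We use the same measure for (1.1). A heuristic knows $\mathcal F$, may randomize, and may compute freely, but it learns about $z$ only by evaluating it. It returns a feasible set, which need not have been evaluated. It has *factor* $\beta$ on $(N,\mathcal F)$ if the expected value of this set is at least $Z/\beta$ for every $z$ in (1.1).

When an evaluation is an experiment, two further features of a heuristic matter.

- **Rounds.** The sets evaluated in one round may depend only on values found in earlier rounds. A heuristic with one round is *nonadaptive*.
- **Width.** A set has *width* at most $\ell$ if it is a union of at most $\ell$ feasible sets. Width one means that only feasible solutions are tried.

The greedy heuristic needs only width one, but it may take $n$ rounds. Our main result settles the nonadaptive case for every width.

**Theorem 1.1.** *Let*
$$\beta(n,\ell)=\max\{n^{1/3},\ \min\{n^{2/5},\sqrt{n/\ell}\}\}.$$

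(i) *For every independence system on $n$ elements and every $\ell\ge1$, some nonadaptive heuristic makes $O(n\log n)$ evaluations of width at most $\ell$ and has factor $O(\beta(n,\ell)\log^2n)$.*

(ii) *Fix $k$. For all large $n$ and every $\ell\geq1$, there is an independence system on $n$ elements on which every nonadaptive heuristic with at most $n^k$ evaluations of width at most $\ell$ has factor $\Omega(\beta(n,\ell)/\log n)$. This holds even if $z$ is known to be a matroid rank function.*

Thus the optimal exponent stays at $2/5$ until the width reaches $n^{1/5}$. It then falls to $1/3$, which it reaches at width $n^{1/3}$.

The paper is arranged as follows. In Section 2 we give a nonadaptive heuristic of width $L+1$ for which
$$\frac{\text{expected value of sampling approximation}}{\text{optimal value}}\ \ge\ \frac1{4L+4\sqrt{n/L}}.$$
In Section 3 we give a heuristic that evaluates only feasible sets. With $r$ rounds it has factor $O(r^2n^{1/(3-2^{-r})}\log^2n)$. These two results prove (i): use the second with $r=1$, or, if $\ell\ge2$, the first with $L=\min\{\ell-1,\lceil n^{1/3}\rceil\}$, whichever has the better bound. In Section 4 we prove two lower bounds that together give (ii). The first of them holds for any number of rounds.

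For a single matroid the ratio $1-1/e$ is attainable [5]. For $P$ matroids, Singer and Thiery [16] obtain the factor $P/2+o(P)$, and Hajiaghayi and Mittal [11] show that $(1/4+o(1))P$ is optimal when $z$ is linear. Evaluations restricted to feasible sets are studied for matroid and cardinality constraints in [17].

For arbitrary systems, the best published upper bounds that we know are of order $\sqrt n$. One follows, up to a logarithm, from the approximation of $z$ by Goemans, Harvey, Iwata and Mirrokni [10]. Another comes from separating large sets from small ones, as in [6]. Some assumption such as our free access to $\mathcal F$ is needed to do better. Kuhnle [13] proves strong computational hardness for general systems. Bruggmann and Zenklusen [4] show that polynomially many linear optimizations over $\mathcal F$ cannot give a factor much below $\sqrt n$.

The closest earlier work is that of Balkanski, Rubinstein and Singer [2] and of Balcan and Harvey [1]. In [2] the values of $z$ are observed on random feasible sets, and the optimal exponent under a cardinality constraint is shown to be $1/4$. Part (ii) with $\ell=1$ gives the lower bound $2/5$ in that model for general systems, whatever the sampling distribution. Our examples combine the use of masking elements from [2] with the matroids built in [1] to prove an $n^{1/3}$ lower bound for learning. Rounds of evaluations were introduced as a complexity measure for submodular maximization in [3].

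We write $\rho_e(S)=z(S\cup\{e\})-z(S)$, so that $\rho_e(S)=0$ for $e\in S$. We also write $y(S)=\sum_{e\in S}y_e$ and $u^+=\max\{u,0\}$. The following facts are standard [8, 9].

**Proposition 1.1.** (i) *The function $z$ is subadditive, and $\rho_e(S)$ is nonnegative and nonincreasing in $S$. Moreover $z(T)\le z(S)+\sum_{e\in T}\rho_e(S)$ for all $S,T$.*

(ii) *For every $T\subseteq N$ there is a vector $y\ge0$, zero outside $T$, with $y(T)=z(T)$ and $y(S)\le z(S)$ for all $S$.*

## 2. The sampling heuristic

Both of our heuristics form a union $U$ of a few feasible sets. The next two propositions compare a set with $U$. The first shows that a set has large value if it often meets the sampled sets in elements of large marginal value. The second shows that a good solution has many such elements.

**Proposition 2.1.** *Let $B_1,\dots,B_T\subseteq N$ have probabilities $\mu_1,\dots,\mu_T$, and let $U$ be the union of $L$ independent draws. Then for every $C\subseteq N$,*
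$$z(C)\ \ge\ L\sum_{i=1}^T\mu_i\max_{e\in C\cap B_i}\mathbb E\,\rho_e(C\cap U),$$
*where an empty maximum is zero.*

**Proof.** Let $U_k$ be the union of the first $k$ draws. If draw $k$ is $B_i$, then
$$z(C\cap U_k)-z(C\cap U_{k-1})\ge\rho_e(C\cap U_{k-1})\qquad\text{for every }e\in C\cap B_i.$$
Draw $k$ is independent of $U_{k-1}$, and $\mathbb E\rho_e(C\cap U_{k-1})\ge\mathbb E\rho_e(C\cap U)$. So the expected increase at draw $k$ is at least the sum in the statement. The $L$ increases add up to $z(C\cap U)\le z(C)$. ∎

**Proposition 2.2.** *If $y(S)\le z(S)$ for all $S$, then $\sum_e(y_e-\rho_e(U))^+\le z(U)$ for every $U\subseteq N$.*

**Proof.** For $D=\{e:y_e>\rho_e(U)\}$ we have $y(D)\le z(D)\le z(U)+\sum_{e\in D}\rho_e(U)$. ∎

We sample from a proportionally fair distribution on $\mathcal F$, in the sense of [12]. Let $x$ maximize $\sum_e\ln x_e$ over the convex hull of the characteristic vectors of the feasible sets. Since singletons are feasible, $x>0$. The derivative in the direction of any feasible set is nonpositive, which gives
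$$\sum_{e\in S}\frac1{x_e}\le n\qquad\text{for all }S\in\mathcal F. \tag{2.1}$$
By Carathéodory's theorem there are feasible sets $B_1,\dots,B_T$, with $T\le n+1$, and probabilities $\mu_i$ such that $x_e=\sum_{i:e\in B_i}\mu_i$ for all $e$.

*The sampling heuristic with parameter $L$*

*Initialization.* Let $s$ be the least odd integer with $s\ge8\ln(2n)$. Independently form $U^1,\dots,U^s$, each the union of $L$ independent draws from $\mu$.

*Step 1.* Evaluate all the sets $B_i$, $U^k$ and $U^k\cup\{e\}$. Let $\lambda=\max_iz(B_i)$, and let $w_e$ be the median of $\rho_e(U^1),\dots,\rho_e(U^s)$.

*Step 2.* Find $C$ and $y$ attaining
$$v=\max\{y(C):C\in\mathcal F,\ 0\le y\le w,\ y(B_i)\le\lambda\text{ for }i=1,\dots,T\}.$$

*Step 3.* If $Lv^2>4n\lambda^2$, return $C$. Otherwise return a set $B_i$ of value $\lambda$.

**Theorem 2.1.** *For every integer $L\ge1$, the sampling heuristic is nonadaptive, makes $O(n\log n)$ evaluations of width at most $L+1$, and has factor $4L+4\sqrt{n/L}$.*

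**Proof.** Only the factor needs proof. Every element lies in some $B_i$, so $\lambda>0$. We establish two inequalities:

(a) $Z\le2L\lambda+v$;

(b) $z(C)\ge Lv^2/(4n\lambda)$ with probability at least $1/2$.

When (b) holds, the returned set has value at least $\theta=\max\{\lambda,Lv^2/(4n\lambda)\}$. Also $v\le2\theta\sqrt{n/L}$. Then (a) gives $Z\le(2L+2\sqrt{n/L})\theta$, and the theorem follows.

(a) Let $y^*$ be the vector of Proposition 1.1(ii) for an optimal set. For each $e$, at least half of the indices $k$ have $\rho_e(U^k)\le w_e$. By Proposition 2.2,
$$\sum_e(y^*_e-w_e)^+\le\frac2s\sum_{k=1}^s\sum_e\bigl(y^*_e-\rho_e(U^k)\bigr)^+\le\frac2s\sum_{k=1}^sz(U^k)\le2L\lambda .$$
The optimal set and the vector with entries $\min\{y^*_e,w_e\}$ are admissible in Step 2. Hence $v\ge Z-2L\lambda$.

(b) Put $\bar w_e=\mathbb E\rho_e(U^1)$. By Markov's inequality, each $\rho_e(U^k)$ exceeds $4\bar w_e$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-s/8)\le1/(2n)$. So with probability at least $1/2$ we have $w\le4\bar w$.

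Assume this event. Proposition 2.1 holds for every set, so we may apply it to the set $C$ found in Step 2, with a fresh $U$. We use $\mathbb E\rho_e(C\cap U)\ge\bar w_e\geq y_e/4$ and $y(C\cap B_i)\le\lambda$ to obtain
$$z(C)\ge L\sum_i\mu_i\sum_{e\in C\cap B_i}\frac{y_e}{\lambda}\,\bar w_e\ge\frac L{4\lambda}\sum_{e\in C}x_ey_e^2 .$$
By the Cauchy–Schwarz inequality and (2.1), the last sum is at least $v^2/n$. ∎

## 3. The screening heuristic

We now allow only feasible evaluations, so $\rho_e(U)$ is not available. For a feasible set $B$ containing $e$, however, we can measure the upper bound $\rho_e(B\cap U)$. If the sets $B$ overlap in a controlled way, Proposition 2.1 shows that this upper bound is large for only a few elements. The other elements are discarded.

Given the number of rounds $r\ge1$, define
$$\alpha=\bigl\lceil(8rn)^{1/(3-2^{-r})}\bigr\rceil,\qquad m_0=n,\qquad m_j=\frac{8r\,m_{j-1}^2}{\alpha^3}.$$
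Then $\alpha\ge2$. The quantity $8rm_j/\alpha^3$ is squared at each step and starts at no more than $\alpha^{-2^{-r}}$. Therefore
$$m_r\le\alpha^2. \tag{3.1}$$

*The screening heuristic with $r$ rounds*

*Initialization.* Choose $t$ uniformly among the powers of two in $[1,n]$. Set $K=\alpha t$ and $V_0=N$. All singletons are evaluated as part of the first round.

*Iteration $j$*, for $j=1,\dots,r$

*Step 1.* Choose a maximal family $B_1,\dots,B_T$ of feasible $K$-subsets of $V_{j-1}$ such that any two share at most $t$ elements and no element lies in three. Let $D$ be the set of elements that lie in two of them. If $T=0$, set $V_j=\emptyset$ and end the iteration.

*Step 2.* Let $U$ be the union of $\alpha$ independent uniform draws from this family. Evaluate $B_i$, $B_i\cap U$ and $(B_i\cap U)\cup\{e\}$ for all $i$ and all $e\in B_i$.

*Step 3.* Give $e\in D$ the score $\sigma_e=\min\{\rho_e(B_i\cap U):e\in B_i\}$. Let $V_j$ consist of the $\lfloor m_j\rfloor$ elements of $D$ with the highest scores, or of all of $D$ if it has fewer elements.

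*Termination.* Choose a maximal family of disjoint feasible $K$-subsets of $V_r$. Let $C$ be a uniformly random member, or $\emptyset$ if the family is empty. With probability $1/2$ return $C$. Otherwise return the best set evaluated.

**Theorem 3.1.** *The screening heuristic makes $O(rn)$ evaluations, all of feasible sets, in $r$ rounds. It has factor $O(r^2n^{1/(3-2^{-r})}\log^2n)$.*

**Proof.** In iteration $j$ we have $TK\le2|V_{j-1}|$, which gives the number of evaluations.

Let $y^*$ be the vector of Proposition 1.1(ii) for an optimal set, with entries $y_{(1)}\ge y_{(2)}\ge\cdots$. Let $H_n=1+\frac12+\dots+\frac1n$. Since the entries add up to $Z$, some $a$ satisfies $ay_{(a)}\ge Z/H_n$. Put $\tau=y_{(a)}$, and let $A$ consist of the elements with the $a$ largest entries. Then $A$ is feasible and
$$z(S)\ge\tau|S\cap A|\qquad\text{for all }S. \tag{3.2}$$

If $a<(3r+2)\alpha$, the best singleton has value at least $\tau>Z/((3r+2)\alpha H_n)$, which suffices. Otherwise, with probability at least $1/(1+\log_2n)$, the chosen $t$ satisfies
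$$(3r+2)K\le a<2(3r+2)K .$$
Condition on this choice. Then $t\tau>Z/(2(3r+2)\alpha H_n)$. Since $r\alpha=O(r^2n^{1/(3-2^{-r})})$, it is enough to show that the returned set has expected value at least $t\tau/4$.

Consider iteration $j$, conditional on the earlier ones. If some $z(B_i)$ exceeds $t\tau$, the heuristic has evaluated a good set. Suppose instead that $z(B_i)\le t\tau$ for all $i$. We prove three statements.

(a) *Fewer than $K$ elements of $A\cap V_{j-1}$ lie outside $D$.* By (3.2), $|A\cap B_i|\le t$ for all $i$. So any $K$ such elements would form a set that could be added in Step 1. It would be a new set, because $K>t$.

(b) *At most $2K$ elements of $A\cap D$ have score below $\tau/2$.* We have $\sigma_e\ge\rho_e(U)$ and $z(U)\le\alpha t\tau=K\tau$. Apply Proposition 2.2 to the vector equal to $\tau$ on $A$ and zero elsewhere.

(c) *With probability at least $1-1/(2r)$, at most $m_j$ elements of $D$ have score $\tau/2$ or more.* We may assume $T>0$. The sets $B_i\cap B_k$, for $k\ne i$, partition $B_i\cap D$ and have at most $t$ elements each. Proposition 2.1, applied to the set $B_i$, gives
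$$t\tau\ge z(B_i)\ge\frac\alpha T\sum_{k\ne i}\max_{e\in B_i\cap B_k}\mathbb E\sigma_e\ge\frac\alpha{Tt}\sum_{e\in B_i\cap D}\mathbb E\sigma_e .$$
Sum over $i$, so that each element of $D$ is counted twice, and use $T\le2m_{j-1}/(\alpha t)$. This gives
$$\sum_{e\in D}\mathbb E\sigma_e\le\frac{T^2t^2\tau}{2\alpha}\le\frac{2m_{j-1}^2\tau}{\alpha^3}.$$
So the expected number of scores of at least $\tau/2$ is at most $4m_{j-1}^2/\alpha^3=m_j/(2r)$. Markov's inequality gives (c).

When the event in (c) occurs, (a) and (b) give $|A\cap V_j|\ge|A\cap V_{j-1}|-3K$. Hence, with probability at least $1/2$, either a set of value above $t\tau$ has been evaluated or $|A\cap V_r|\ge2K$.

In the second case the disjoint family chosen at termination covers more than $K$ elements of $A$, by maximality. By (3.1) it has at most $\alpha$ members. Thus $\mathbb E|C\cap A|\ge t$, and (3.2) gives $\mathbb Ez(C)\ge t\tau$. In either case the final random choice selects the appropriate set with probability $1/2$. ∎

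**Corollary 3.1.** *With feasible evaluations only, one round gives the factor $O(n^{2/5}\log^2n)$, and $O(\log\log n)$ rounds give the factor $O(n^{1/3}\log^3n)$.*

**Proof.** Take $r=1$ and $r=1+\lceil\log_2\log_2n\rceil$. ∎

## 4. Worst case examples

In this section $q\ge1$ bounds the number of evaluations, and
$$h=\lceil\log_2(qn^3)\rceil,\qquad M=2^h .$$
A randomized heuristic is a mixture of deterministic ones. So it suffices to give a distribution of functions on which every deterministic heuristic has a small average ratio of its value to $Z$.

Besides the usual Chernoff bounds we use the following form [7, Theorem 1.1]. If $X$ is a sum of independent variables with values in $[0,b]$, and $u>0$ satisfies $u\ge6\,\mathbb EX$, then
$$\Pr(X>u)\le2^{-u/b}. \tag{4.1}$$

### 4.1. Matroids with many prescribed sets of low rank

Fix a positive integer $t$. For an indexed family of sets $T_i$ and a set $J$ of indices, write
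$$T(J)=\bigcup_{i\in J}T_i,\qquad\omega(J)=\sum_{i\in J}|T_i|-|T(J)|,\qquad g(J)=t|J|-\omega(J).$$
For a positive integer $k$, call the family *$k$-sparse* if $\omega(J)\le t|J|/2$ whenever $|J|\le4k$. Sparsity is preserved by deleting members and by intersecting all members with a fixed set.

The next construction is due to Balcan and Harvey [1]. We include a proof of the form that we need.

**Proposition 4.1.** *For a $k$-sparse family of subsets of $W$, the function*
$$\operatorname{rk}(S)=\min\Bigl\{kt,\ \min_{|J|\le2k}\bigl(g(J)+|S\setminus T(J)|\bigr)\Bigr\}$$
*is the rank function of a matroid on $W$. A set $I$ is independent exactly when $|I|\le kt$ and $|I\cap T(J)|\le g(J)$ for all $|J|\le2k$. In particular, every $T_i$ has rank at most $t$.*

**Proof.** The function is integral, vanishes at $\emptyset$, and grows by $0$ or $1$ when an element is added. Put
$$\phi(S,J)=g(J)+|S\setminus T(J)|=|S\cup T(J)|+\sum_{i\in J}(t-|T_i|).$$
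The second expression is a coverage function plus a linear function. Hence
$$\phi(S,J)+\phi(S',J')\ge\phi(S\cup S',J\cup J')+\phi(S\cap S',J\cap J').$$
Also $\phi(S,J)\ge\operatorname{rk}(S)$ whenever $|J|\le4k$, because $g(J)>kt$ for $2k<|J|\le4k$.

Taking $J$ and $J'$ to be minimizers proves the submodular inequality when $S$ and $S'$ both have rank below $kt$. When one of them has rank $kt$, the inequality follows from monotonicity. The description of the independent sets restates $\operatorname{rk}(I)=|I|$. ∎

A *$p$-random* set contains each element of $N$ independently with probability $p$.

**Proposition 4.2.** *Take at most $M$ independent $p$-random sets $B_i$. Let $W$ be independent of them and contain each element independently with probability at most $\pi$. If*
$$t\ge8h,\qquad8kp\le1,\qquad48\pi knp^2\le t,$$
*then the family $(B_i\cap W)$ is $k$-sparse with probability at least $1-2/M$.*

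**Proof.** Fix $J$ with $1\le|J|=j\le4k$. An element that lies in $d\ge2$ of these $j$ sets contributes $d-1$ to $\omega(J)$, and different elements are independent. Since $2jp\le1$,
$$\mathbb E\,2^{\omega(J)}\le\Bigl(1+\pi\sum_{d\ge2}\binom jdp^d2^{d-1}\Bigr)^n\le\exp(2\pi nj^2p^2)\le2^{tj/4}.$$
So $\Pr(\omega(J)>tj/2)\le2^{-tj/4}\le M^{-2j}$. There are at most $M^j$ choices of $J$, and $\sum_{j\ge1}M^{-j}\le2/M$. ∎

### 4.2. Unrestricted evaluations

The first bound is a direct adaptation of the learning lower bound in [1].

**Theorem 4.1.** *Let $n$ be large and $h\le n^{1/8}$. There is an independence system on $n$ elements on which every heuristic with at most $q$ evaluations, of any width and in any number of rounds, has factor $\Omega((n/h)^{1/3})$. This holds even for matroid rank functions.*

**Proof.** Put $t=8h$, $\alpha=\lfloor(n/(192t))^{1/3}\rfloor$ and $p=2\alpha t/n$. By Proposition 4.2 with $W=N$, and by Chernoff's bounds, there is an $\alpha$-sparse family $B_1,\dots,B_M$ that covers $N$ and has $|B_i|\ge\alpha t$ for all $i$. Let $\mathcal F$ consist of the subsets of its members.

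Let $z_0$ be the rank function of Proposition 4.1 for this family, with $k=\alpha$. Let $z_i$ be the rank function obtained when $B_i$ is omitted from the family. For $i\notin J$ and $1\le|J|\le2\alpha$,
$$g(J)+|B_i\setminus B(J)|=g(J\cup\{i\})-t+|B_i|\ge|B_i|.$$
Hence $z_i(B_i)=\alpha t$, whereas $z_i(B_j)\le t$ for $j\ne i$.

For each $S$ we have $z_i(S)=z_0(S)$ for all but at most $2\alpha$ indices $i$, namely those in a fixed minimizer $J$ for $z_0(S)$. Run a deterministic heuristic on $z_0$. For all but $2\alpha q+1$ indices $i$, it makes the same run on $z_i$ and returns a subset of some $B_j$ with $j\ne i$. For uniform $i$, its average ratio is therefore at most $1/\alpha+(2\alpha q+1)/M\le2/\alpha$. ∎

### 4.3. Nonadaptive evaluations of bounded width

**Theorem 4.2.** *Let $n$ be large, $h\le n^{1/8}$ and $\ell\ge1$. There is an independence system on $n$ elements on which every nonadaptive heuristic with at most $q$ evaluations of width at most $\ell$ has factor*
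$$\Omega\Bigl(\min\Bigl\{\Bigl(\frac n{h^2}\Bigr)^{2/5},\ \Bigl(\frac n{\ell h^2}\Bigr)^{1/2}\Bigr\}\Bigr).$$
*This holds even for matroid rank functions.*

The example contains $\alpha$ randomly placed candidates, one of which is valuable. The objective is the rank function of a union of two matroids. All candidates can use the second matroid, but only the valuable one can use the first. A larger set of masking elements can use both. The evaluations may reveal the candidates, but an exchange argument shows that they do not reveal which one is valuable.

**Proof.** Put $t=128h^2$, and let $\alpha$ be the largest integer with
$$\alpha^5t^2\le2^{-21}n^2,\qquad\ell\alpha^2t\le2^{-12}n. \tag{4.2}$$
Let $\beta$ be the minimum in the statement, so that $\alpha+1=\Omega(\beta)$. If $\alpha<\ell$, then $\beta^3=O(\ell\beta^2)=O(n/h^2)$, and Theorem 4.1 gives the result. So we assume $\alpha\ge\ell$ and prove that the factor is at least $\alpha/14$.

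Define
$$p=2\alpha t/n,\qquad\nu=2^{11}\alpha p .$$
The second condition in (4.2) gives $\nu\ell\le1$. The first gives $np^2=O(h^{12/5}n^{-1/5})=o(h)$.

**(a) The independence system.** Draw independent $p$-random sets $B_1,\dots,B_M$. With probability $1-o(1)$ they have the following properties.

- (F1) Each $B_i$ has between $\alpha t$ and $4\alpha t$ elements. Each element lies in at least one and at most $2pM$ of the sets.
- (F2) $|B_i\cap B_j|\le4h$ for $i\ne j$.
- (F3) If $|Y|\le4\ell\alpha t$, then fewer than $n$ of the sets meet $Y$ in more than $t/4$ elements.
- (F4) The family is $\ell$-sparse.

Property (F1) follows from Chernoff's bounds, since $t=128h^2$ and $pM\ge n^2$. By (4.1), property (F2) fails with probability at most $M^22^{-4h}$. In (F3) we have $p|Y|\le t/512$, so by (4.1) the failure probability is at most $2^nM^n2^{-tn/4}$. Property (F4) is Proposition 4.2 with $W=N$.

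Next draw the *hidden data*. These are independent uniform indices $a_1,\dots,a_\alpha\in\{1,\dots,M\}$, called the *candidates*, and an independent $\nu$-random set $X$. Define
$$V=\bigcup_{j=1}^\alpha B_{a_j},\qquad\Lambda=X\setminus V,\qquad W=V\cup\Lambda,\qquad T_i=B_i\cap W .$$
The elements of $\Lambda$ are the masking elements. From now on $g$ refers to the sets $T_i$.

Let $\mathcal E$ be the event that the sets $T_i$, for $i$ not a candidate, form an $\alpha$-sparse family. Condition on the candidate indices, with the $B_i$ still random. Then $W$ is independent of the remaining $B_i$, and it contains each element independently with probability at most $2\nu$. By (4.2),
$$48(2\nu)\alpha np^2=3\cdot2^{19}\,\alpha^5t^3/n^2\le t .$$
So Proposition 4.2 gives $\Pr(\mathcal E)\ge1-2/M$. By Markov's inequality we can fix sets $B_1,\dots,B_M$ that satisfy (F1)–(F4) and for which $\Pr(\mathcal E)\ge1/2$ over the hidden data alone. Let $\mathcal F$ consist of their subsets.

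**(b) The objective.** Suppose $\mathcal E$ holds. Proposition 4.1 gives two matroids on $W$:

- $G$, from the sets $T_i$ with $i$ not a candidate, and $k=\alpha$;
- $H$, from all the sets $T_i$, and $k=\ell$.

Choose $s\in\{1,\dots,\alpha\}$ uniformly and independently of the hidden data, and put $A=B_{a_s}$. Let $z(S)$ be the maximum of $|I_1|+|I_2|$ over disjoint sets $I_1,I_2$ such that
$$I_1\subseteq S\cap(\Lambda\cup A)\text{ is independent in }G,\qquad I_2\subseteq S\cap W\text{ is independent in }H. \tag{4.3}$$
By the matroid union theorem [15, Chapter 42], the unions of an independent set of one matroid with an independent set of another form a matroid. So $z$ is a matroid rank function.

If $J$ consists of at most $2\alpha$ indices that are not candidates, then $|A\cap T(J)|\le4h|J|\le g(J)$. Thus $A$ has rank $\alpha t$ in $G$, and $Z\ge\alpha t$.

Now let $i\ne a_s$. The set $T_i$ has rank at most $t$ in $H$. If $i$ is not a candidate, $T_i$ also has rank at most $t$ in $G$. If $i$ is a candidate, then $|B_i\cap(\Lambda\cup A)|=|B_i\cap A|\le4h\le t$. Therefore
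$$z(B_i)\le2t\le2Z/\alpha\qquad\text{for all }i\ne a_s. \tag{4.4}$$

**(c) A fixed evaluation is almost always typical.** Fix a set $S$ of width at most $\ell$, and fix a set $R$ of at most $\ell$ indices with $S\subseteq B(R)$. Call $S$ *typical* for the hidden data if the following hold.

- (T1) No member of $R$ is a candidate.
- (T2) $|T_i\cap T(R\setminus\{i\})|\le t/4$ for every $i\in\{1,\dots,M\}$.
- (T3) For every $i\in R$, either $|S\cap B_i\cap V|\le t/4$ or $|S\cap B_i\cap\Lambda|>3t$.

We claim that $S$ fails to be typical with probability at most $3n^2/M$.

First consider a fixed $Y\subseteq B_i$ with $\nu|Y|\le16t$. The sum $\sum_{j:a_j\ne i}|Y\cap B_{a_j}|$ has $\alpha$ independent terms, each at most $4h$ by (F2). Its mean is at most $2\alpha p|Y|\le t/64$ by (F1). Hence (4.1) gives
$$\Pr\bigl(i\text{ is not a candidate and }|Y\cap V|>t/8\bigr)\le2^{-t/(32h)}=M^{-4}. \tag{4.5}$$

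Property (T1) fails with probability at most $\alpha\ell/M$.

For (T2), we have $|B(R)|\le4\ell\alpha t$. By (F3), some candidate violates (T2) with probability at most $\alpha n/M$. For the other indices consider $Y=B_i\cap B(R\setminus\{i\})$. By (F2), $\nu|Y|\le4h\nu\ell\le4h$. So (4.5) applies, and (4.1) gives $\Pr(|Y\cap X|>t/8)\le M^{-4}$. Thus some index that is not a candidate violates (T2) with probability at most $2M^{-3}$.

For (T3), let $i\in R$. If $\nu|S\cap B_i|\le16t$, apply (4.5) to $S\cap B_i$ to obtain the first alternative. Otherwise fix $Y\subseteq S\cap B_i$ with $|Y|=\lfloor16t/\nu\rfloor$. Then $|Y\cap X|$ has mean at least $15t$, so it is below $4t$ with probability at most $\exp(-4t)\le M^{-4}$. Outside this event and the event in (4.5), and given (T1), we have $|Y\cap\Lambda|\ge4t-t/8>3t$. So the probability that (T1) holds and (T3) fails is at most $2\ell M^{-4}$.

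Adding these probabilities proves the claim.

**(d) The value of a typical set does not depend on $s$.** Assume that $\mathcal E$ holds and that $S$ is typical. We first show that a set $I\subseteq T(R)$ is independent in $G$, and likewise in $H$, exactly when
$$|I\cap T(J)|\le g(J)\qquad\text{for all }J\subseteq R. \tag{4.6}$$

These conditions are necessary in both matroids, by (T1) and $|R|\le\ell\le\alpha$. Conversely, suppose they hold. Then $|I|\le g(R)\le\ell t\le\alpha t$. For any other index set $J$ in the definition of either matroid, put $J_1=J\cap R$ and $J_2=J\setminus R$. Then
$$g(J)=g(J_1)+g(J_2)-|T(J_1)\cap T(J_2)|.$$
By (T2) and sparsity,
$$|(I\cap T(J_2))\setminus T(J_1)|+|T(J_1)\cap T(J_2)|\le|T(R)\cap T(J_2)|\le t|J_2|/4\le g(J_2).$$
Adding (4.6) for $J_1$ gives $|I\cap T(J)|\le g(J)$. So $G$ and $H$ agree on $T(R)$, which contains $S\cap W$, and we may speak simply of independent sets there.

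Among the optimal pairs $(I_1,I_2)$ in (4.3), choose one with $|I_1\cap V|$ as small as possible. We claim that $I_1\subseteq\Lambda$. Suppose to the contrary that $e\in I_1\cap V$.

For $i\in R$, call an element of $T_i$ *private* to $i$ if it lies in no other $T_j$ with $j\in R$. By (T2), at most $t/4$ elements of $T_i$ are not private. From (4.6) we have the following exchange rule.

> If $e\in T_i$ and $u\notin I_1$ is private to $i$, then $(I_1\setminus\{e\})\cup\{u\}$ is independent.

Indeed, every set $T(J)$ with $J\subseteq R$ that contains $u$ also contains $e$.

Let $i\in R$ be any index with $e\in T_i$. Every element of $S\cap\Lambda$ that is private to $i$ lies in $I_1\cup I_2$. Otherwise the exchange rule would reduce $|I_1\cap V|$. Since $I_1$ and $I_2$ each have at most $t$ elements in $T_i$, we get $|S\cap B_i\cap\Lambda|\le2t+t/4$. Then (T3) yields
$$|S\cap T_i\cap V|\le t/4\qquad\text{whenever }i\in R\text{ and }e\in T_i. \tag{4.7}$$

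The set $I_2\cup\{e\}$ is dependent, since otherwise we could move $e$ to $I_2$. Let $C$ be its unique circuit. Let $J\subseteq R$ be minimal with $|C\cap T(J)|>g(J)$. Since $C\setminus\{e\}$ is independent, $e\in T_i$ for some $i\in J$. By minimality of $J$ and by (T2),
$$|C\cap T_i|>g(J)-g(J\setminus\{i\})=t-|T_i\cap T(J\setminus\{i\})|\ge3t/4 .$$
At most $t/4$ of these elements are not private, and by (4.7) at most $t/4$ lie in $V$. So $C$ contains an element $u\in\Lambda$ that is private to $i$, and necessarily $u\in I_2$.

Now interchange $e$ and $u$. The set $(I_2\setminus\{u\})\cup\{e\}$ is independent because $u\in C$. The set $(I_1\setminus\{e\})\cup\{u\}$ is independent by the exchange rule. This gives an optimal pair with smaller $|I_1\cap V|$, a contradiction.

Consequently $z(S)=z^0(S)$, where $z^0(S)$ is the maximum of $|I_1|+|I_2|$ over disjoint sets $I_1\subseteq S\cap\Lambda$ and $I_2\subseteq S\cap W$ that both satisfy (4.6). The number $z^0(S)$ is defined for all hidden data and does not involve $s$.

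**(e) The bound.** Consider a deterministic nonadaptive heuristic. The sets that it evaluates do not depend on the hidden data. By (c), with probability at least
$$1-\frac{3qn^2}M-\frac{\alpha^2}M\ \ge\ 1-\frac4n,$$
all these sets are typical and the candidates are distinct.

Let $C_0$ be the set that the heuristic returns when its evaluations are answered by $z^0$, or $\emptyset$ if it returns no feasible set on those answers. Let $i_0$ be the least index with $C_0\subseteq B_{i_0}$. This index depends only on the hidden data. So the probability that the candidates are distinct and $i_0=a_s$ is at most $1/\alpha$.

Outside these exceptional events, and when $\mathcal E$ holds, part (d) shows that the heuristic returns $C_0$. By (4.4), $z(C_0)\le2Z/\alpha$. Conditional on $\mathcal E$, the average ratio is therefore at most
$$\frac1{\Pr(\mathcal E)}\Bigl(\frac4n+\frac1\alpha+\frac2\alpha\Bigr)\le\frac{14}\alpha. \qquad∎$$

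For $q=n^k$ we have $h=O(\log n)$, so Theorems 4.1 and 4.2 prove Theorem 1.1(ii).

## 5. Conclusions

With polynomially many evaluations, the optimal worst case factors for problem (1.1) are as follows, up to powers of $\log n$.

| Sets that may be evaluated | One round | Any number of rounds |
|---|---|---|
| Width $\ell\le n^{1/5}$, including feasible sets only | $n^{2/5}$ | $n^{1/3}$ |
| Width $n^{1/5}\le\ell\le n^{1/3}$ | $\sqrt{n/\ell}$ | $n^{1/3}$ |
| Width $\ell\ge n^{1/3}$, including all sets | $n^{1/3}$ | $n^{1/3}$ |

The first column of factors is Theorem 1.1. The second follows from Corollary 3.1 and Theorem 4.1. A heuristic can give up adaptivity, or give up infeasible evaluations, without changing the exponent. Giving up both costs a factor $n^{1/15}$, up to logarithms.

Three matters remain open. We have not determined the powers of $\log n$. For a fixed number $r\ge2$ of rounds with feasible evaluations, we know only that the optimal exponent lies between $1/3$ and $1/(3-2^{-r})$. Finally, our heuristics solve packing and mixed integer programs over $\mathcal F$, and we claim no bound on the time this takes. It would be useful to identify classes of independence systems for which these programs can be solved approximately in polynomial time.
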